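# A Short Convergence Proof for the Infeasible Central Path in Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kortanek, Xu and Ye studied an infeasible central path for linearly constrained convex programs of finite value, whose objective is continuous on the non-negative orthant and continuously differentiable in its interior. Their main result assumes that the program and its dual are *boundedly subconsistent*. It states that the primal variables and dual slacks stay bounded along the path, that the duality gap tends to zero, and that in posynomial geometric programming the path gives optimal subfeasible solutions of both the primal and the dual.

We give an elementary proof under the same assumptions. Its central step is one application of the gradient inequality, at a test point chosen so that all the required bounds appear together. No strong duality theorem is used. The same argument shows that the equality multipliers can be chosen bounded, that the objective errors are at most proportional to the path parameter, and that the primal geometric program attains its minimum.

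**Key words:** Geometric programming, infeasible central path, gradient inequality, subfeasible solutions, bounded multipliers.

## 1 Introduction

A posynomial geometric program has the form

$$
(GP)\qquad V_{GP}:=\inf\{g_0(t)\mid g_k(t)\le 1,\ k=1,\dots,p,\quad t\in R^m_{++}\},
$$

where

$$
g_k(t)=\sum_{i\in[k]}\tau_i(t),\qquad \tau_i(t)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}}.
$$

Here $c_i>0$, the $a_{ij}$ are real, and the nonempty blocks $[0],\dots,[p]$ partition $\{1,\dots,n\}$. After taking logarithms, its dual [2] is a linearly constrained convex program. That program may have no positive feasible point, and its objective may fail to be differentiable at every optimal solution.

Kortanek, Xu and Ye [5] handle both difficulties with a path on which infeasibility and complementarity decrease in proportion to one parameter $\theta$. Related paths appear in [4] for complementarity problems and in [7] for linear programs. The main theorem of [5] consists of its Proposition 3 and Corollary 2, on boundedness and the duality gap, and its Proposition 4, on recovering solutions of the geometric programs. Its Propositions 1 and 2 are preparatory. We prove all five statements here, and we number our propositions to match. (The statement labelled Theorem 1 in [5] quotes classical duality theorems from [8] and [2]. It is a tool there, and we do not need it.)

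In [5], the existence of the path rests on the first of these duality theorems and on recession functions. Boundedness comes from two monotonicity relations, weighted so that the unknown multipliers cancel. A further argument recovers a bound on one linear functional of the multipliers. The second duality theorem then identifies the limiting value of $(GP)$.

Our proof keeps the multiplier term and makes it non-negative. Let $x^*$ be optimal and let $e$, the vector of ones, be the starting point. At a path point $(x,y,z)$ we apply the gradient inequality with the test point

$$
(1-\theta)x^*+\theta\left(e+\tfrac12\,\mathrm{sign}(A^Ty)\right).
$$

This bounds $x$, $z$, $A^Ty$ and the scaled objective error in a single inequality, (12) below.

The ingredients have precedents. Comparison with a convex combination of a solution and the starting point is standard for infeasible methods in linear programming; see [9, Chapter 6]. Testing on a cube is the usual way to show that subgradients are locally bounded. The closest later work we know is Haeser, Hinder and Ye [3, Theorem 1], which also plays the gradient inequality against the lower bound supplied by a Lagrange multiplier. That theorem assumes functions differentiable on all of $R^n$ and a primal sequence already known to converge, so it does not give the result of [5]. Our contribution is the combination of these devices in one test point, together with a translation that handles the weaker hypothesis of [5, Corollary 2].

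Section 2 recalls the dual geometric program. Section 3 treats the path for general convex programs, Section 4 returns to $(GP)$, and Section 5 closes with some remarks.

## 2 The dual geometric program

For $x\in R^n_+$ put $\lambda_k=\sum_{i\in[k]}x_i$ for $k=0,\dots,p$. With $0\ln 0=0$, let

$$
F(x)=\sum_{i=1}^n x_i\ln\frac{x_i}{c_i}-\sum_{k=1}^p\lambda_k\ln\lambda_k .
$$

The dual of $(GP)$ is

$$
(GD)\qquad V_{GD}:=\sup\{\exp(-F(x))\mid Ax=b,\ x\ge 0\}.
$$

Row $0$ of the system $Ax=b$ is $\lambda_0=1$, and row $j$ is $\sum_i a_{ij}x_i=0$ for $j=1,\dots,m$.

The function $F$ is continuous on $R^n_+$. It is convex because $\xi\ln(\xi/\lambda)$ is jointly convex in $(\xi,\lambda)$. For $x>0$,

$$
\frac{\partial F}{\partial x_i}=
\begin{cases}
\ln(x_i/c_i)+1, & i\in[0],\\
\ln\big(x_i/(c_i\lambda_k)\big), & i\in[k],\ k\ge1,
\end{cases}
\qquad\quad x^T\nabla F(x)=F(x)+\lambda_0. \tag{1}
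$$

We shall use the weak duality inequality of [2]: if $x$ is feasible for $(GD)$ and $t>0$, then

$$
\ln g_0(t)+\sum_{k=1}^p\lambda_k\ln g_k(t)\ \ge\ -F(x). \tag{2}
$$

Indeed, concavity of the logarithm gives $\lambda_k\ln g_k\ge\sum_{i\in[k]}x_i\ln(\lambda_k\tau_i/x_i)$, where terms with $x_i=0$ are omitted. Summing over $k=0,\dots,p$ gives (2), since $\lambda_0=1$ and $\sum_i x_i\ln\tau_i=\sum_i x_i\ln c_i$.

## 3 The path in linearly constrained convex programming

Now let $A$ be any real matrix with $n$ columns, and consider

$$
(P)\qquad V_P:=\inf\{f(x)\mid Ax=b,\ x\ge0\}.
$$

As in [5], the following assumptions hold throughout.

**(A)** The function $f$ is convex and continuous on $R^n_+$ and continuously differentiable on $R^n_{++}$, and $V_P$ is finite.

**Definition 1** *For a triple $(x,y,z)$, always with $x>0$ and $z\ge0$, the residuals and the duality gap are*

$$
r_P=b-Ax,\qquad r_D=\nabla f(x)-A^Ty-z,\qquad G=x^T\nabla f(x)-b^Ty .
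$$

*The Wolfe dual $(D)$ maximizes $f(x)-G$ over triples with $r_D=0$.*

Every triple satisfies the identity

$$
G=x^Tz+x^Tr_D-y^Tr_P \tag{3}
$$

and the gradient inequality

$$
f(u)\ \ge\ f(x)+(A^Ty+z+r_D)^T(u-x)\qquad\text{for all } u\ge0. \tag{4}
$$

The next definition goes back to [1] and [2].

**Definition 2** *A sequence in $R^n_+$ is **subfeasible** for $(P)$, or for $(GD)$, if $r_P\to0$. A sequence of triples is subfeasible for $(D)$ if $r_D\to0$. A sequence in $R^m_{++}$ is subfeasible for $(GP)$ if $\limsup g_k\le1$ for $k=1,\dots,p$.*

*The **subvalue** $\bar V$ of a minimization problem is the infimum, over subfeasible sequences, of the lower limit of the objective. For maximization one takes the supremum of the upper limit. A subfeasible sequence is **optimal** if it achieves the subvalue.*

We use the starting point of [5], namely $(e,0,\mu^0e)$ with $\mu^0>0$ and $\mu^0e>\nabla f(e)$. Its residuals are $r$ and $-d$, where

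$$
r:=b-Ae,\qquad d:=\mu^0e-\nabla f(e)>0 .
$$

For $0<\theta\le1$ and $\mu>0$, the perturbed KKT system is

$$
Ax=b-\theta r,\qquad \nabla f(x)=A^Ty+z-\theta d,\qquad x_iz_i=\mu\ \ (i=1,\dots,n),\qquad x>0. \tag{5}
$$

Write $S_\theta=\{x>0\mid Ax=b-\theta r\}$. This set contains $(1-\theta)\hat x+\theta e$ for every $\hat x$ feasible for $(P)$.

We first show that (5) is solvable. As in [5] and [6], the point is to exclude a direction of recession. Here that follows directly from the finiteness of $V_P$.

**Proposition 1** *Under (A), system (5) has a solution for every $\theta\in(0,1]$ and $\mu>0$. The vectors $x$, $z$ and $A^Ty$ are unique, and so is $y$ if $A$ has full row rank.*

**Proof** System (5) is the optimality condition for minimizing the strictly convex function

$$
\Phi(x)=f(x)+\theta d^Tx-\mu\sum_i\ln x_i
$$

over $S_\theta$. So it suffices to show that a minimizer exists.

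Let $\{u^\nu\}$ be a minimizing sequence, and suppose that it is unbounded. Along a subsequence, $s_\nu:=\|u^\nu\|_1\to\infty$ and $u^\nu/s_\nu\to v$, where $v\ge0$, $\|v\|_1=1$ and $Av=0$. Since $\Phi(u^\nu)$ is bounded above and $\ln u_i^\nu\le\ln s_\nu$,

$$
\limsup_\nu f(u^\nu)/s_\nu\le-\theta d^Tv. \tag{6}
$$

For each feasible $\hat x$, the point $\hat x+v$ is feasible. Continuity and convexity give

$$
V_P\le f(\hat x+v)=\lim_\nu f\big((1-1/s_\nu)\hat x+u^\nu/s_\nu\big)\le f(\hat x)-\theta d^Tv .
$$

Taking the infimum over $\hat x$ contradicts $d^Tv>0$.

Thus $\{u^\nu\}$ is bounded, and so is $\{f(u^\nu)\}$. The barrier term then keeps every coordinate away from zero, so any limit point lies in $S_\theta$ and minimizes $\Phi$. **Q.E.D.**

The **central path** $(x(\theta),y(\theta),z(\theta))$ consists of the solutions of (5) with $\mu=\theta\mu^0$. Any choice of $y(\theta)$ is allowed unless we say otherwise. Limits along the path are taken as $\theta\downarrow0$, and $O(\theta)$ denotes a quantity whose ratio to $\theta$ is bounded on $(0,1]$.

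**Definition 3** *Consider a sequence of triples $(x^\nu,y^\nu,z^\nu)$ with*

$$
r_P^\nu\to0,\qquad r_D^\nu\to0,\qquad (x^\nu)^Tz^\nu\to0. \tag{7}
$$

*If it is bounded, it is called **boundedly subfeasible**, and $(P)$ and $(D)$ are called **boundedly subconsistent**.*

Corollary 2 of [5] asks for formally less, and we shall work with its hypothesis.

**(B)** Some sequence of triples satisfies (7) with $x^\nu$, $z^\nu$ and $r^Ty^\nu$ bounded.

**Proposition 2** *Assume (A), and let $(x^*,y^*,z^*)$ be a limit point of a boundedly subfeasible sequence. Then $x^*$ solves $(P)$, and*

$$
f(u)\ge f(x^*)+(y^*)^T(Au-b)\qquad\text{for all } u\ge0. \tag{8}
$$

*Moreover $\bar V_P=V_P=\bar V_D$, and the objectives of $(P)$ and $(D)$ both tend to this value along the sequence.*

**Proof** By (7), $x^*$ is feasible and $(z^*)^Tx^*=0$. Passing to the limit in (4) and dropping $(z^*)^Tu\ge0$ gives (8). Hence $f(x^*)=V_P=\bar V_P$. This holds for every limit point, so $f(x^\nu)\to V_P$. Also $G\to0$ by (3), so the dual objective has the same limit.

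Finally, for an arbitrary triple, (4) with $u=x^*$ gives $f(x)-G\le V_P-r_D^Tx^*$. Therefore $\bar V_D\le V_P$. **Q.E.D.**

We come to the main step.

**Proposition 3** *Assume (A) and (B); the latter holds in particular under bounded subconsistency. Then $x(\theta)$, $z(\theta)$, $A^Ty(\theta)$ and $r^Ty(\theta)$ are bounded on $0<\theta\le1$. Along the path,*

$$
G=O(\theta)\qquad\text{and}\qquad f(x(\theta))=V_P+O(\theta).
$$

**Proof** We first turn (B) into a lower bound for $f$. Pass to a subsequence on which $x^\nu\to x^*$, $z^\nu\to z^*$ and $r^Ty^\nu\to\sigma$. Then $x^*$ is feasible, $z^*\ge0$ and $(z^*)^Tx^*=0$.

Fix $x\in S_\theta$. The point $x^\nu+x-x^*$ is positive for large $\nu$, and $A(x-x^*)=-\theta r$. So (4) at the $\nu$-th triple gives

$$
f(x^\nu+x-x^*)\ \ge\ f(x^\nu)-\theta r^Ty^\nu+(z^\nu+r_D^\nu)^T(x-x^*).
$$

Letting $\nu\to\infty$, we obtain

$$
f(x)\ge f(x^*)-\sigma\theta\qquad\text{for all } x\in S_\theta,\ 0<\theta\le1. \tag{9}
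$$

Taking $x=(1-\theta)\hat x+\theta e$ with $\hat x$ feasible and letting $\theta\downarrow0$ shows that $f(x^*)=V_P$.

Now let $(x,y,z)$ be the path point at $\theta$. With the sign taken coordinatewise, set

$$
w=e+\tfrac12\,\mathrm{sign}(A^Ty)\in[\tfrac12,\tfrac32]^n,\qquad u=(1-\theta)x^*+\theta w. \tag{10}
$$

Since $A(u-x)=\theta A(w-e)$ and $u\ge\frac\theta2e$, we have

$$
y^TA(u-x)=\tfrac\theta2\|A^Ty\|_1,\qquad z^T(u-x)\ge\tfrac\theta2\|z\|_1-\theta n\mu^0. \tag{11}
$$

Insert (11) and $r_D=-\theta d$ into (4), use $f(u)\le(1-\theta)V_P+\theta f(w)$, and divide by $\theta$. The result is

$$
\boxed{\ \frac{f(x)-V_P}{\theta}+d^Tx+\tfrac12\|A^Ty\|_1+\tfrac12\|z\|_1\ \le\ f(w)-V_P+d^Tu+n\mu^0.\ } \tag{12}
$$

The right side is bounded, because $w$ and $u$ stay in fixed compact subsets of $R^n_+$. On the left, the first term is at least $-\sigma$ by (9), and the other three are non-negative. Hence all four terms are bounded. In particular $x$ is bounded, as $d>0$.

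Finally, $r=A(x^*-e)$, so $r^Ty=(x^*-e)^TA^Ty$ is bounded. By (3),

$$
G=\theta\,(n\mu^0-d^Tx-r^Ty)=O(\theta).
$$

**Q.E.D.**

Projecting $y(\theta)$ orthogonally onto the range of $A$ does not change $A^Ty(\theta)$. We call the resulting path **normalized**. If $A$ has full row rank, it is the only central path.

**Corollary 1** *Under (A), the following are equivalent:*

1. *$(P)$ and $(D)$ are boundedly subconsistent.*
2. *Condition (B) holds.*
3. *Inequality (8) holds for some feasible $x^*$ and some $y^*$.*
4. *The normalized central path is bounded.*

*When they hold, $\bar V_P=V_P=\bar V_D$, the central path is an optimal subfeasible solution of $(P)$ and $(D)$, and every limit point of $x(\theta)$ solves $(P)$.*

**Proof** Statement 1 implies 2 trivially, and it implies 3 by Proposition 2. Each of 2 and 3 gives (9), the latter with $\sigma=r^Ty^*$. The proof of Proposition 3 uses (B) only to obtain a feasible $x^*$ satisfying (9). Since $A^T$ is injective on the range of $A$, each of 2 and 3 therefore implies 4. Taking $\theta=1/\nu$ shows that 4 implies 1. The last assertions follow from Propositions 2 and 3. **Q.E.D.**

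**Remark 1** The argument also settles three details in [5].

- The bound on $r^Ty(\theta)$ is derived there for $\theta\le1/2$, whereas (12) covers all of $(0,1]$.
- Under (B) alone, the limit taken there involves the product $(y^\nu)^Tr_P^\nu$, which is not evidently small. The translation leading to (9) avoids this product.
- Proposition 2 is applied there to the path itself, which requires bounded multipliers. Corollary 1 supplies them.

## 4 Recovering solutions of the primal GP

We now take $f=F$, with $A$ and $b$ as in Section 2. Assumption (A) then says only that $V_P$ is finite, and $V_{GD}=\exp(-V_P)$. Write $y=(y_0,\dots,y_m)$ and define

$$
t_j(\theta)=\exp y_j(\theta)\quad(j=1,\dots,m),\qquad \delta=\|d\|_\infty .
$$

As in [5], we exponentiate the gradient equations and sum over each block. We can discard the slacks at the outset, since only upper bounds are needed. Inequality (2) provides the matching lower bound.

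**Proposition 4** *Let $f=F$, and assume (A) and either bounded subconsistency or (B). Then*

$$
g_k(t(\theta))\le\exp(\delta\theta)\quad(k=1,\dots,p),
$$

$$
g_0(t(\theta))=V_{GD}+O(\theta),\qquad \exp(-F(x(\theta)))=V_{GD}+O(\theta).
$$

*The families $\{t(\theta)\}$ and $\{x(\theta)\}$ are optimal subfeasible solutions of $(GP)$ and $(GD)$. Both programs attain their values, and*

$$
V_{GP}=\bar V_{GP}=V_{GD}=\bar V_{GD}.
$$

**Proof** The assertions about $(GD)$ follow from Proposition 3 and Corollary 1. Let $x^*$ solve $(GD)$, and let $\lambda_k^*$ be its block sums.

Consider a path point. The $i$-th coordinate of $A^Ty$ is $y_0+\ln(\tau_i/c_i)$ for $i\in[0]$, and $\ln(\tau_i/c_i)$ otherwise. Since $z\ge0$, system (5) gives $A^Ty\le\nabla F(x)+\delta\theta e$. By (1), this says

$$
\tau_i\le x_i\exp(1-y_0+\delta\theta)\quad(i\in[0]),\qquad
\tau_i\le\frac{x_i}{\lambda_k}\exp(\delta\theta)\quad(i\in[k],\ k\ge1).
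$$

Summing over each block yields

$$
\ln g_0\le\ln\lambda_0+1-y_0+\delta\theta,\qquad \ln g_k\le\delta\theta\quad(k\ge1). \tag{13}
$$

In particular, $\{t(\theta)\}$ is subfeasible.

Row $0$ of $Ax=b-\theta r$ reads $\lambda_0=1+(n_0-1)\theta$, where $n_0$ is the size of $[0]$. By (1) and Proposition 3,

$$
y_0=b^Ty=F(x)+\lambda_0-G=V_P+1+O(\theta).
$$

So (13) gives $\ln g_0(t(\theta))\le-V_P+O(\theta)$.

In the other direction, (2) at $x^*$ gives

$$
\ln g_0(t)\ \ge\ -V_P-\sum_{k=1}^p\lambda_k^*\ln g_k(t)\qquad\text{for all } t>0. \tag{14}
$$

Together with (13), this proves $\ln g_0(t(\theta))=-V_P+O(\theta)$. It also shows that $\liminf g_0\ge V_{GD}$ along every subfeasible sequence. Hence $\bar V_{GP}=V_{GD}$, and $\{t(\theta)\}$ is optimal.

Finally, on the normalized path $y(\theta)$ is bounded, so $t(\theta)$ has a limit point $t^*>0$. By continuity, $t^*$ is feasible and $g_0(t^*)=V_{GD}$. By (14), it solves $(GP)$. **Q.E.D.**

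## 5 Concluding remarks

The hypothesis of [5] enters the main estimate only through (9): moving the right-hand side by $\theta$ toward that of the starting point lowers the optimal value by at most a multiple of $\theta$. Once this is known, (12) bounds the whole normalized path.

The proof also identifies the scope of the theorem. By Corollary 1, bounded subconsistency is equivalent under (A) to the existence of an optimal solution with a Lagrange multiplier. By Proposition 4, it forces $(GP)$ to be solvable. Thus neither the original theorem nor this proof covers a primal geometric program that has subfeasible sequences but no feasible point.

As in [5], convergence here refers to residuals, objective values and limit points of the exact path. We make no claim that the path has a single limit point, or about the iterates of the predictor–corrector implementation.

## References

[1] R.J. Duffin, "Infinite programs," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) pp. 157–170.

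[2] R.J. Duffin, E.L. Peterson and C. Zener, *Geometric Programming: Theory and Application* (John Wiley & Sons, NY, 1967).

[3] G. Haeser, O. Hinder and Y. Ye, "On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods," arXiv:1707.07327, version of June 2019.

[4] M. Kojima, T. Noma and A. Yoshise, "Global convergence in infeasible-interior-point algorithms," *Mathematical Programming* 65 (1994) 43–72.

[5] K.O. Kortanek, X. Xu and Y. Ye, "An infeasible interior-point algorithm for solving primal and dual geometric programs," *Mathematical Programming* 76 (1997) 155–181. Statement numbers refer to the manuscript of February 8, 1996.

[6] K.O. Kortanek and J. Zhu, "On controlling the parameter in the logarithmic barrier term for convex programming problems," *Journal of Optimization Theory and Applications* 84 (1995) 117–143.

[7] S. Mizuno, M.J. Todd and Y. Ye, "A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming," *Mathematics of Operations Research* 20 (1995) 135–162.

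[8] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[9] S.J. Wright, *Primal-Dual Interior-Point Methods* (SIAM, Philadelphia, PA, 1997).
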